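# The Exact Exponential Cost of Predicting Divergence in Off-Policy Linear TD-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar et al. (2022) showed that linear temporal difference (TD) learning cannot converge when the average dot product between the features of consecutive state-action pairs is too large. This test is cheap in any dimension, but it misses many divergent problems. We determine the worst-case cost of a complete test, for off-policy linear TD with features of norm at most one and unrestricted dimension. Fix any average feature norms and dot product for which their test is silent and the next feature is not a fixed multiple of the current one. Distinguishing convergence from divergence at rate $\varepsilon$ then takes $e^{\Delta/\varepsilon}$ independent transitions, up to factors polynomial in $1/\varepsilon$. The constant $\Delta$ is an explicit function of these averages, and its largest value is $\gamma^2/2$. Even with unlimited data, a dot-product statistic must involve $\Theta(1/\varepsilon)$ transitions at once. We also show that weight decay $(1+o(1))\Delta/\log n$ is necessary and sufficient, in the worst case, for offline TD on $n$ transitions to inherit convergence from the population. The upper bounds with exponent $\Delta$ follow from a dimension-free resolvent inequality whose exponent we prove optimal.

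## 1 Introduction

Value functions trained by bootstrapping can diverge, and offline reinforcement learning (RL) offers few ways to see this coming. Kumar et al. (2022) proposed an appealing warning sign, *feature co-adaptation*: a large dot product $\phi(\mathbf s,\mathbf a)^\top\phi(\mathbf s',\mathbf a')$ across a Bellman backup. Their Proposition 3.2, which we call the *DR3 test*, states that linear TD does not converge if
$$\mathbb E[\phi^\top\phi']\ \ge\ \gamma^{-1}\,\mathbb E\|\phi\|^2. \tag{1}$$
Their DR3 regularizer penalizes the left side, and they suggest predicting instability in advance as a direction for further work.

Both sides of (1) can be estimated from a number of transitions that does not depend on the dimension. But (1) is only a sufficient condition, and with unit-norm features it never holds. Could a better statistic detect all divergence above a given rate and remain cheap?

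In this paper, we show that a complete dimension-free test exists, that it must be exponentially expensive, and what the exponent is. The exponent depends on three single-transition averages:
$$a=\mathbb E\|\phi\|^2,\qquad b=\mathbb E\|\phi'\|^2,\qquad c=\mathbb E[\phi^\top\phi'],$$
$$\Delta=\sqrt{a\,(a-2\gamma c+\gamma^2b)}-(a-\gamma c). \tag{2}$$

Our results concern fixed features of norm at most one and off-policy data. They are worst-case over all dimensions, and they hold for every $(a,b,c)$ with $c<a/\gamma$ and $c^2<ab$.

Our main contribution is a pair of matching bounds: the number $n$ of transitions needed to detect divergence at rate $\varepsilon$ satisfies $\log n=\Delta/\varepsilon+O(\log(1/\varepsilon))$ (Theorem 3.2). The lower bound applies to every test, and the upper bound uses only dot products. Second, we construct convergent and divergent problems whose minibatch dot products have exactly the same distribution (Theorem 3.1). Third, we show that sampling alone can make a convergent problem diverge at rate about $\Delta/\log n$, and no faster (Theorem 4.1).

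## 2 Preliminaries

Fix a discount $\gamma\in(0,1)$. An *instance* is a distribution $\mu$ over pairs $(\phi,\phi')$ in the unit ball of $\mathbb R^d$, where $d$ is any finite dimension. The pair represents the features on the two sides of a backup. Every instance arises from an MDP: use the ball as the state space, the first marginal as the data distribution, and $\mu(\phi'\mid\phi)$ as the dynamics.

Write $\psi=\phi-\gamma\phi'$. The expected TD update for $Q=\mathbf w^\top\phi$ is
$$\mathbf w\leftarrow\mathbf w-\eta\,(A_\mu\mathbf w-\mathbb E[r\phi]),\qquad A_\mu=\mathbb E[\phi\psi^\top].$$
We call $\mu$ **convergent** if every eigenvalue of $A_\mu$ has positive real part. TD then converges for all small $\eta$. We call $\mu$ **$\varepsilon$-divergent** if some eigenvalue has real part at most $-\varepsilon$. Some mode then grows by a factor of at least $1+\eta\varepsilon$ per update. Given $n$ independent transitions, we write $\widehat A_n=\frac1n\sum_i\phi_i\psi_i^\top$.

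For $a,b\in(0,1]$, let $\mathcal P(a,b,c)$ be the set of instances, of all dimensions, with these three averages. Put
$$\tau=a-\gamma c,\qquad \ell=\sqrt{a(a-2\gamma c+\gamma^2b)},\qquad\text{so that }\Delta=\ell-\tau .$$
In two cases the averages leave nothing to test.

- If $\tau\le0$, then $\operatorname{tr}A_\mu=\tau\le0$ and no instance is convergent. This is the DR3 test.
- If $\tau>0$ and $c^2=ab$, then $\phi'=(c/a)\phi$ almost surely. So $A_\mu$ is positive semidefinite and no instance is divergent.

We call every remaining triple, with $\tau>0$ and $c^2<ab$, **inconclusive**. Since $\ell^2-\tau^2=\gamma^2(ab-c^2)$, such triples have $\Delta>0$. The AM-GM inequality gives $\Delta\le\gamma^2b/2$.

Let $\|\cdot\|$ be the operator norm and $\|\cdot\|_*$ the sum of singular values. Define the *defect* of a square matrix by
$$\mathfrak d(A)=\|A\|_*-\operatorname{Re}\operatorname{tr}A .$$
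By Cauchy–Schwarz, every $\mu\in\mathcal P(a,b,c)$ satisfies
$$\|A_\mu\|_*\le\mathbb E[\|\phi\|\,\|\psi\|]\le\ell\le2,\qquad \mathfrak d(A_\mu)\le\Delta. \tag{3}$$

## 3 What Feature Dot Products Reveal About Divergence

The DR3 test uses dot products within a single transition. A natural extension would also use dot products between different transitions. Section 3.1 asks how many transitions such a statistic must involve when its distribution is known exactly. Section 3.2 asks how much data any test needs.

### 3.1 Small Minibatches Cannot Detect Divergence

The *order-$k$ Gram law* of $\mu$ is the joint distribution of all dot products among the $2k$ feature vectors of $k$ independent transitions.

**Theorem 3.1 (Order of a complete statistic).** *Let $(a,b,c)$ be inconclusive.*

1. *For every $k\ge1$, the class $\mathcal P(a,b,c)$ contains a convergent instance and a $\frac{\Delta}{2k+2}$-divergent instance with the same order-$k$ Gram law.*
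2. *If $k\ge9/\varepsilon$, a convergent instance and an $\varepsilon$-divergent instance never have the same order-$k$ Gram law. For some $j\le k$, they differ in*
$$\operatorname{tr}A_\mu^j=\mathbb E\big[(\psi_1^\top\phi_2)(\psi_2^\top\phi_3)\cdots(\psi_j^\top\phi_1)\big].$$

The proof is in Appendix D. In the first part, one instance has backups forming a long path, and the other has backups forming a cycle and a shorter path. Only the cycle feeds errors back, and a small minibatch cannot tell whether it closes.

**Interpretation of Theorem 3.1.** The DR3 test is the first level of a hierarchy of trace tests. This hierarchy is complete, and detecting rate $\varepsilon$ requires level $\Theta(1/\varepsilon)$. Every penalty computed from the dot products of $k$ transitions has the same distribution on the two instances of part 1. This includes DR3, cosine similarity, and any function of the singular values of the minibatch feature matrix.

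### 3.2 Characterizing the Sample Complexity of Prediction

**Our setup.** A test receives the full feature vectors of $n$ independent transitions from an unknown $\mu\in\mathcal P(a,b,c)$. It knows $\gamma,a,b,c$ and $\varepsilon$, and it may be randomized. Whenever $\mu$ is convergent or $\varepsilon$-divergent, it must say which with probability at least $3/4$. Let $n^\star(\varepsilon)$ be the least $n$ for which such a test exists.

**Theorem 3.2 (Cost of predicting divergence).** *For every inconclusive $(a,b,c)$ and all sufficiently small $\varepsilon$,*
$$\frac{\Delta^6}{500}\,\varepsilon^{3}\,e^{\Delta/\varepsilon}\ \le\ n^\star(\varepsilon)\ \le\ 120\,\varepsilon^{-2}\,e^{\Delta/\varepsilon}.$$
*The upper bound is achieved by a test that uses only dot products. The lower bound holds for two known instances of dimension $\lceil\varepsilon^{-2}\rceil+4$, in which every transition has $\|\phi\|^2=a$, $\|\phi'\|^2=b$ and $\phi^\top\phi'=c$.*

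The upper bound uses only (3). Since $\Delta\le\gamma^2/2$, with equality at $(1,1,\gamma/2)$, the cost over all instances in the unit ball is $e^{\gamma^2/(2\varepsilon)}$ up to polynomial factors.

The proof is in Appendix C. Sampling determines $A_\mu$ to accuracy about $n^{-1/2}$, so the question is how close a convergent matrix can be to an $\varepsilon$-divergent one. The next result answers it.

**Theorem 3.3 (Resolvent bound).** *Let $A$ be a complex square matrix of any size whose eigenvalues have nonnegative real part. If $\operatorname{Re}z\le-\varepsilon<0$, then*
$$\|(A-zI)^{-1}\|\ \le\ \frac{e}{2\varepsilon}\exp\!\Big(\frac{\mathfrak d(A)}{2\varepsilon}\Big).$$
*The factor $\frac12$ in the exponent cannot be lowered, even for real nilpotent matrices.*

**Proof idea.** The DR3 test sums $\operatorname{Re}\lambda$ over the eigenvalues. We sum a different function $h(\lambda)$. It is nonnegative on the right half-plane, is at most $|\lambda|-\operatorname{Re}\lambda$, and is subharmonic with a logarithmic singularity at $z$. If the resolvent at $z$ is large, a rank-one perturbation with a random phase raises $\sum h(\lambda)$ substantially on average. The defect limits this increase. Appendix A constructs $h$ in the coordinate $\sqrt{-\lambda}$.

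The matching example needs more than a Jordan block. A chain of $m$ equal one-hot backups with defect $\Delta$ amplifies errors by $(\Delta/(m\varepsilon))^m\le e^{\Delta/(e\varepsilon)}$, which has the wrong exponent. Appendix B reaches $e^{\Delta/(2\varepsilon)}$, up to polynomial factors, using overlapping features with exponential tails.

**Does removing co-adaptation help?** For unit-norm features,
$$\Delta=\sqrt{1-2\gamma c+\gamma^2}-1+\gamma c .$$
This is largest at $c=\gamma/2$ and tends to zero as $c\to\pm1$. At $c=0$, where the DR3 penalty vanishes, it equals $\sqrt{1+\gamma^2}-1$. For every $\gamma$, that is more than 82% of the maximum $\gamma^2/2$. At fixed norms, making consecutive features orthogonal therefore leaves most of the worst-case exponent in place.

**Takeaways.**

- The threshold in (1) cannot be lowered, because every inconclusive triple admits a convergent instance.
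- A complete dot-product statistic needs order $\Theta(1/\varepsilon)$, and a complete test needs about $e^{\Delta/\varepsilon}$ transitions.
- Average norms and dot products usually leave convergence undecided, but they determine the exponential cost of deciding it.

## 4 How Much Explicit Regularization Does Offline TD Require?

Offline TD runs on $\widehat A_n$, and weight decay $\lambda$ replaces this matrix by $\widehat A_n+\lambda I$. Any $\lambda>\gamma^2/4$ stabilizes every dataset with features in the unit ball. Indeed, an eigenvalue with real part $-x<0$ forces a defect of at least $2x$, by inequality (4) below, and the defect is at most $\gamma^2/2$.

Now suppose the population problem is known to converge. The sampling error is of order $n^{-1/2}$, so one might expect weight decay of that order to suffice. In the worst case, the required amount decays only logarithmically.

**Theorem 4.1 (Divergence caused by sampling).** *Let $(a,b,c)$ be inconclusive and let $n\to\infty$.*

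1. *Uniformly over convergent $\mu\in\mathcal P(a,b,c)$, with probability $1-o(1)$ every eigenvalue of $\widehat A_n$ has real part greater than*
$$-\frac{\Delta}{\log n-3\log\log n}.$$
2. *There are convergent $\mu_n\in\mathcal P(a,b,c)$, of dimension $O(n^3)$, such that with probability at least $\frac12-o(1)$ the matrix $\widehat A_n$ has a real eigenvalue at most*
$$-\frac{\Delta}{\log n+4\log\log n}.$$

The proof is in Appendix C. Thus the least fixed weight decay that works with probability $3/4$ for every convergent instance in the class is $(1+o(1))\Delta/\log n$. This includes unit-norm features whose DR3 penalty is zero on every transition.

## 5 Related Work

The closest work is Kumar et al. (2022), whose test rests on the spectral view of TD stability in Ghosh & Bellemare (2020). Kumar et al. (2021) monitor the singular values of the feature matrix. Yue et al. (2023) predict divergence from the leading eigenvalue of a neural tangent kernel version of the empirical TD matrix. For fixed features, Theorem 4.1 gives the worst-case size of a false alarm from such an empirical eigenvalue. Che et al. (2024) give convergence conditions on a given dataset, and Perdomo et al. (2022) give finite-sample guarantees in terms of instance-dependent stability quantities. Zhang et al. (2021) and Manek & Kolter (2022) study the benefits and pitfalls of ridge regularization in TD. We know of no earlier determination of the sample complexity of testing TD stability.

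Amplifying a small uncertainty along a chain is a familiar source of lower bounds. It appears in offline value estimation (Wang et al., 2021; Zanette, 2021) and in system identification (Tsiamis & Pappas, 2021), where the bounds are exponential in the horizon or the dimension. We borrow this idea. The sensitivity of triangular Toeplitz matrices to a corner entry, and the use of smallest singular values to measure distance to instability, come from the theory of pseudospectra (Trefethen & Embree, 2005).

Exponential resolvent bounds for trace-class operators are classical (Gohberg & Krein, 1969; Bandtlow, 2004), and Bandtlow & Güven (2015) give related bounds on spectral variation. The classical determinant method would yield an upper bound $e^{O(1/\varepsilon)}$ in Theorem 3.2. What Theorem 3.3 adds is the dependence on the defect and the optimal constant, which together give the exact exponent. Its proof uses two established techniques: summing subharmonic functions over a spectrum (Brown, 1986), and building a subharmonic minorant by partial balayage (Gustafsson & Sakai, 1994).

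## 6 Discussion

We determined how far the DR3 test can be extended for linear TD. Dot products suffice for a complete dimension-free test, and access to the full feature vectors improves its worst-case sample size by at most a polynomial factor.

These results do not conflict with the empirical benefits of DR3, which concern learned features on particular benchmarks. Two properties of our hard instances are also essential.

First, they are off-policy. If $\phi$ and $\phi'$ have the same distribution, then $x^\top A_\mu x\ge0$ for all $x$, so $\mu$ is not divergent.

Second, the convergent instance in Theorem 3.2 has a large transient, although its eigenvalues are all at least $\tau\varepsilon^3/2$. If convergent instances are promised to satisfy $\sup_{t\ge0}\|e^{-tA_\mu}\|\le M$, the Laplace transform bounds the resolvent by $M/\varepsilon$. The same test, with $r=\varepsilon/M$, then needs only $\lceil64M^2/\varepsilon^2\rceil$ transitions. Regularizers that control transient growth are therefore a natural route to making divergence predictable.

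# Appendices

## A Proof of Theorem 3.3

### A.1 Notation and Standard Facts

For a function $f$ on $\mathbb C$, let $f[B]=\sum_jf(\lambda_j(B))$, with eigenvalues counted with algebraic multiplicity. We use Weyl's inequality (Weyl, 1949),
$$\sum_j|\lambda_j(B)|\le\|B\|_*. \tag{4}$$
We also use the Riesz decomposition (Ransford, 1995, Section 3.7). If $f\not\equiv-\infty$ is subharmonic on $\mathbb C$, then on any open disc
$$f=\operatorname{Re}F+\int\log|\cdot-z|\,d\nu(z),$$
where $F$ is holomorphic on the disc and $\nu$ is a finite positive measure with bounded support.

### A.2 Lemmas Used in the Proof

**Lemma A.1.** *Let $f$ be continuous and subharmonic on $\mathbb C$, and let $w$ be uniform on a circle centered at $0$. Then $\mathbb E\,f[A+wE]\ge f[A]$ for all square matrices $A,E$ of the same size.*

*Proof.* Take a disc containing the spectrum of $A+wE$ for all $w$ on or inside the circle. The Riesz decomposition gives
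$$f[A+wE]=\operatorname{Re}\operatorname{tr}F(A+wE)+\int\log|\det(A+wE-zI)|\,d\nu(z).$$
The first term is harmonic in $w$. The integrand is the log-modulus of a polynomial in $w$, so it satisfies the sub-mean inequality. It is bounded above, so we may exchange the two integrals. ∎

**Lemma A.2 (Barrier).** *Let $\operatorname{Re}z_0<-1$. There is a function $h:\mathbb C\to[-\infty,\infty)$ such that:*

1. *$h(z)\le|z|-\operatorname{Re}z$ everywhere;*
2. *$h(z)-2\log|z-z_0|$ extends to a continuous subharmonic function on $\mathbb C$;*
3. *$h(z)\ge0$ whenever $\operatorname{Re}z\ge0$.*

*Proof.* Write $z=-\zeta^2$ with $\zeta=x+iy$ and $x\ge0$. Then $|z|-\operatorname{Re}z=2x^2$. The half-plane $\operatorname{Re}z\ge0$ corresponds to $|y|\ge x$. The half-plane $\operatorname{Re}z\le-1$ corresponds to the convex set
$$H=\{x\ge\sqrt{1+y^2}\}.$$
The point $\zeta_0$ corresponding to $z_0$ lies in $H$ and has real part greater than one.

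Let $G(r)=r-1-\log r$ for $0\le r\le1$, and $G(r)=0$ for $r\ge1$. This function is nonnegative and nonincreasing, and it is $C^1$ on $(0,\infty)$. Define
$$h(z)=2x^2-G(|\zeta-\zeta_0|^2).$$
Property 1 is immediate.

*Property 2.* The closed disc $|\zeta-\zeta_0|\le1$ lies in $\{x>0\}$. Hence near the ray $z\in[0,\infty)$, the function $h$ equals $|z|-\operatorname{Re}z$, which is convex and so subharmonic.

Off this ray, $\zeta$ is a conformal coordinate. In that coordinate $h$ has Laplacian $4$ outside the disc, has Laplacian $0$ in the punctured disc, and is $C^1$ across the circle. So $h$ is subharmonic away from $z_0$, where $\log|z-z_0|$ is harmonic. Inside the disc,
$$h-2\log|z-z_0|=2x^2-|\zeta-\zeta_0|^2+1-2\log|\zeta+\zeta_0|,$$
which is harmonic, including at $\zeta_0$.

*Property 3.* Let $|y|\ge x\ge0$. Since $H$ is convex and symmetric about the $x$-axis, the function $y\mapsto\operatorname{dist}((x,y),H)$ is convex and even. Therefore
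$$|\zeta-\zeta_0|^2\ge r:=\operatorname{dist}((x,x),H)^2 .$$
Parametrize the boundary of $H$ by $\frac12(t+t^{-1},\,t-t^{-1})$ with $t>0$. This gives
$$r=\min_{t>0}\tfrac12\big((t-2x)^2+t^{-2}\big).$$
The minimizer satisfies $2x=t-t^{-3}$, so $t\ge1$. With $v=t^{-2}\in(0,1]$, we have $r=\frac12(v+v^3)\le1$ and $2x^2=\frac12(v^{-1}-2v+v^3)$. Thus
$$h(z)\ge2x^2-G(r)=J(v):=\frac1{2v}-\frac{3v}2+1+\log\frac{v+v^3}2 .$$
Now $J(1)=0$ and
$$J'(v)=-\frac{(1-v)^2}{2v^2}-\frac{(1-v)^2}{1+v^2}\le0 .$$
Hence $J\ge0$ on $(0,1]$. ∎

### A.3 Main Proof

Replacing $A$ by $A/\varepsilon$, we may take $\varepsilon=1$. By continuity it suffices to treat a point $z_0$ with $\operatorname{Re}z_0<-1$.

Let $R=\|(A-z_0I)^{-1}\|$, and choose unit vectors $u,v$ with $v^*(A-z_0I)^{-1}u=R$. Put $A_w=A+wuv^*$, with $w$ uniform on $|w|=2$. Then
$$\det(A_w-z_0I)=\det(A-z_0I)\,(1+wR),$$
and Jensen's formula gives $\mathbb E\log|1+wR|\ge\log(2R)$.

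Take $h$ from Lemma A.2 and let $f=h-2\log|\cdot-z_0|$. Then $h[B]=f[B]+2\log|\det(B-z_0I)|$ for every $B$. Lemma A.1 and property 3 give
$$\mathbb E\,h[A_w]\ \ge\ h[A]+2\log(2R)\ \ge\ 2\log(2R).$$
Property 1, inequality (4) and $\mathbb Ew=0$ give
$$\mathbb E\,h[A_w]\ \le\ \mathbb E\big[\|A_w\|_*-\operatorname{Re}\operatorname{tr}A_w\big]\ \le\ \mathfrak d(A)+2 .$$
Hence $R\le\frac e2\,e^{\mathfrak d(A)/2}$. Optimality of the exponent is proved after Lemma B.2. ∎

## B Constructing Hard Instances

Fix an inconclusive triple $(a,b,c)$. Recall that $0<\tau\le2$, $0<\Delta\le\frac12$ and $\ell=\tau+\Delta$.

### B.1 Prescribing the Norms and the Dot Product

Let $\nu$ be a distribution over orthonormal pairs $(u,v)$ in $\mathbb R^M$. Let $D\ge1$ be an integer, let $p\in(0,1)$, and put $d=M+D$. We define an instance $\operatorname{Lift}(\nu,D,p)$ on $\mathbb R^M\oplus\mathbb R^D$.

Draw $(u,v)\sim\nu$. Independently draw $\xi$ uniformly from the $2D$ signed basis vectors of $\mathbb R^D$. Set
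$$\phi=\sqrt{a/\ell}\,\big(\sqrt\tau\,\xi+\sqrt\Delta\,u\big),\qquad \psi=\sqrt{\ell/a}\,\big(\sqrt\tau\,\xi-\sqrt\Delta\,v\big),\qquad \phi'=\frac{\phi-\psi}\gamma. \tag{5}$$
Finally, with probability $p$, *rotate* the transition by applying one independent Haar-distributed orthogonal matrix to all three vectors.

**Lemma B.1.** *Every transition of $\mu=\operatorname{Lift}(\nu,D,p)$ has $\|\phi\|^2=a$, $\|\phi'\|^2=b$ and $\phi^\top\phi'=c$. Moreover,*
$$A_\mu=\frac{p\tau}{d}I+(1-p)\Big[\big(-\Delta\,\mathbb E_\nu[uv^\top]\big)\oplus\frac\tau DI_D\Big]. \tag{6}$$
*In particular, $\mu$ is convergent if $\mathbb E_\nu[uv^\top]$ is nilpotent.*

*Proof.* The vectors $\xi,u,v$ are orthonormal. So $\|\phi\|^2=a$, $\phi^\top\psi=\tau$ and $\|\psi\|^2=\ell^2/a=a-2\gamma c+\gamma^2b$. It follows that $\phi^\top\phi'=(a-\tau)/\gamma=c$ and $\gamma^2\|\phi'\|^2=a-2\tau+\ell^2/a=\gamma^2b$.

For unrotated transitions, the cross terms in $\mathbb E[\phi\psi^\top]$ vanish because $\mathbb E\xi=0$. For rotated transitions, the mean of $\phi\psi^\top$ is a multiple of the identity with trace $\tau$. ∎

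### B.2 An Optimal Amplifier

**Lemma B.2.** *Let $\varepsilon$ be sufficiently small in terms of $\Delta$, and put*
$$m=\lceil\varepsilon^{-2}\rceil,\qquad w=\frac{(1-3\varepsilon)\Delta}{m},\qquad \delta_0=\frac{15}{\Delta^2\varepsilon}\,e^{-\Delta/(2\varepsilon)} .$$
*In $\mathbb R^{m+3}$, with basis $\mathbf e_{-1},\dots,\mathbf e_{m+1}$, there are orthonormal pairs $(u_j,v_j)$, $1\le j\le m$, with the following properties.*

1. *Each $u_jv_j^\top$ is strictly lower triangular.*
2. *If all $w_j\ge w$ and $\delta\ge\delta_0$, then $\sum_jw_ju_jv_j^\top+\delta\,\mathbf e_0\mathbf e_m^\top$ has a real eigenvalue at least $\varepsilon+\varepsilon^2$.*

*Proof.* Let $s=\varepsilon+\varepsilon^2$, $x=w/(2s)$, $q=e^{-\operatorname{arcsinh}x}$ and $\kappa=\sqrt{1-q^2}$. Then $q^{-1}-q=2x$ and $\kappa^2=2qx$. Define
$$u_j=\kappa\sum_{k=j}^mq^{k-j}\mathbf e_k+q^{m+1-j}\mathbf e_{m+1},\qquad v_j=\kappa\sum_{k=0}^{j-1}q^{j-1-k}\mathbf e_k+q^j\mathbf e_{-1}.$$
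Both are nonnegative unit vectors. The first is supported on indices at least $j$, and the second on indices below $j$. This gives orthogonality and property 1.

Let $N=w\sum_ju_jv_j^\top$. For $0\le l<k\le m$,
$$N_{kl}=w\kappa^2(k-l)\,q^{k-l-1}.$$
So the block of $N$ on the indices $0,\dots,m$ is lower triangular Toeplitz, with generating function $w\kappa^2t/(1-qt)^2$. Put $\theta=w\kappa^2/s=4qx^2=q(q^{-1}-q)^2$. Then
$$(1-qt)^2-\theta t=(1-t/q)(1-q^3t).$$
For a triangular matrix, a contiguous principal block of the inverse is the inverse of that block. Writing $[t^m]$ for the coefficient of $t^m$, we obtain
$$g:=\mathbf e_m^\top(sI-N)^{-1}\mathbf e_0=\frac1s\,[t^m]\Big(1+\frac{\theta t}{(1-t/q)(1-q^3t)}\Big)\ \ge\ \frac\theta s\,q^{-(m-1)} .$$

As $\varepsilon\to0$, we have $x\sim\Delta\varepsilon/2$ and $q\to1$. So $\theta/s\ge\Delta^2\varepsilon/2$ for small $\varepsilon$. Also
$$mx=\frac{\Delta(1-3\varepsilon)}{2\varepsilon(1+\varepsilon)}\ge\frac{\Delta}{2\varepsilon}-1 .$$
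Using $\operatorname{arcsinh}x\ge x-x^3/6$ and $mx^3=O(\varepsilon)$, we get $(m-1)\operatorname{arcsinh}x\ge\frac\Delta{2\varepsilon}-2$ for small $\varepsilon$. Since $2e^2<15$, it follows that $g\ge1/\delta_0$.

By the matrix determinant lemma, $s$ is an eigenvalue of the nonnegative matrix $N+g^{-1}\mathbf e_0\mathbf e_m^\top$. The matrix in property 2 dominates this one entrywise. By the Perron–Frobenius theorem, its spectral radius is an eigenvalue and is at least $s$. ∎

**Optimality in Theorem 3.3.** The real nilpotent matrix $-N$ has defect at most $mw\le\Delta$. The proof above shows that
$$\|(-N+sI)^{-1}\|\ge g\ge\frac{\Delta^2\varepsilon}{15}e^{\Delta/(2\varepsilon)},\qquad s\ge\varepsilon .$$
Letting $\varepsilon\to0$ rules out any smaller factor in the exponent.

**The hard family.** For $\beta\in[0,1]$, define $\nu_\beta$ as follows.

- With probability $1-\varepsilon$, output $(u_j,v_j)$ for a uniform $j$.
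- With probability $\varepsilon$, output the *link* $(\mathbf e_0,\sigma\mathbf e_m)$, where $\sigma\in\{\pm1\}$ has mean $\beta$.

Then
$$\mathbb E_{\nu_\beta}[uv^\top]=\frac{1-\varepsilon}{m}\sum_ju_jv_j^\top+\varepsilon\beta\,\mathbf e_0\mathbf e_m^\top. \tag{7}$$
This matrix is nilpotent when $\beta=0$, so every lift of $\nu_0$ is convergent.

## C Proofs of Theorems 3.2 and 4.1

### C.1 Upper Bounds

Let $r=\frac{2\varepsilon}{e}\,e^{-\Delta/(2\varepsilon)}$, and define
$$T(B)=\inf_{\operatorname{Re}z\le-\varepsilon}\sigma_{\min}(B-zI).$$
The function $T$ is 1-Lipschitz in the operator norm. By (3) and Theorem 3.3, $T(A_\mu)\ge r$ for convergent $\mu$. For $\varepsilon$-divergent $\mu$, we have $T(A_\mu)=0$.

Since $\|\phi\psi^\top\|_F\le2$, independence gives $\mathbb E\|\widehat A_n-A_\mu\|_F^2\le4/n$. By Markov's inequality,
$$\Pr\big(\|\widehat A_n-A_\mu\|\ge t\big)\le\frac4{nt^2}. \tag{8}$$

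**Theorem 3.2, upper bound.** Declare divergence exactly when $T(\widehat A_n)<r/2$. This is correct whenever $\|\widehat A_n-A_\mu\|<r/2$. By (8), the error probability is at most $1/4$ once
$$n\ge64/r^2=16e^2\varepsilon^{-2}e^{\Delta/\varepsilon}.$$
As $16e^2<119$, this gives the stated bound.

It remains to check that the test uses only dot products. The sample dot products determine $\widehat A_n$ on the span of the observed features, up to orthogonal conjugation. On the orthogonal complement, both $\widehat A_n$ and its transpose vanish. That block contributes singular values $|z|\ge\varepsilon>r/2$, which do not affect the decision. ∎

**Theorem 4.1, part 1.** Take $\varepsilon=\Delta/(\log n-3\log\log n)$. If $\mu$ is convergent and $\widehat A_n$ has an eigenvalue with real part at most $-\varepsilon$, then $\|\widehat A_n-A_\mu\|\ge r$. By (8), this has probability at most
$$\frac{e^2\,e^{\Delta/\varepsilon}}{n\varepsilon^2}\le\frac{e^2}{\Delta^2\log n}\to0 .\qquad∎$$

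### C.2 Lower Bounds

**Theorem 3.2, lower bound.** Set $\beta=\delta_0/((1-\varepsilon)\varepsilon\Delta)$, which is less than one for small $\varepsilon$. Let
$$\mu_0=\operatorname{Lift}(\nu_0,1,\varepsilon),\qquad \mu_1=\operatorname{Lift}(\nu_\beta,1,\varepsilon).$$
Both have dimension $d=m+4$. By (6), the eigenvalues of $A_{\mu_0}$ are real and at least $\varepsilon\tau/d\ge\tau\varepsilon^3/2$.

For $\mu_1$, equations (6) and (7) give the weights $w_j=(1-\varepsilon)^2\Delta/m\ge w$ and $\delta=\delta_0$. By Lemma B.2, $A_{\mu_1}$ has a real eigenvalue at most
$$\varepsilon\tau/d-\varepsilon-\varepsilon^2\le-\varepsilon .$$
So $\mu_0$ is convergent and $\mu_1$ is $\varepsilon$-divergent.

The two sampling procedures differ only in the sign of the link. The $\chi^2$-divergence of a sign with mean $\beta$ from a fair sign is $\beta^2$, and it bounds the KL divergence. Data processing therefore gives $\mathrm{KL}(\mu_1\|\mu_0)\le\varepsilon\beta^2$.

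A successful test requires total variation at least $1/2$ between $\mu_0^{\otimes n}$ and $\mu_1^{\otimes n}$. By Pinsker's inequality, this forces $n\varepsilon\beta^2\ge1/2$. For small $\varepsilon$, we conclude that
$$n\ \ge\ \frac{(1-\varepsilon)^2\Delta^6}{450}\,\varepsilon^3e^{\Delta/\varepsilon}\ \ge\ \frac{\Delta^6}{500}\,\varepsilon^3e^{\Delta/\varepsilon}.\qquad∎$$

**Theorem 4.1, part 2.** Take $\varepsilon=\Delta/(\log n+4\log\log n)$ and $\mu_n=\operatorname{Lift}(\nu_0,n^3,n^{-2})$, which is convergent. Denote the variables behind the $i$-th sample by $(u^{(i)},v^{(i)},\xi^{(i)})$. The following three events each have probability $1-o(1)$.

- No transition is rotated. This fails with probability at most $1/n$.
- The vectors $\xi^{(i)}$ are mutually orthogonal. This fails with probability at most $n^2/n^3$.
- Each pair $(u_j,v_j)$ has empirical frequency at least $(1-3\varepsilon)/m$. By Chebyshev's inequality and a union bound, this fails with probability at most $m^2/(4n\varepsilon^2)$.

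Let $S$ be the sum of the signs of the sampled links. It is a sum of $n$ independent symmetric variables, each with variance $\varepsilon$ and third absolute moment $\varepsilon$. Since $n\varepsilon\to\infty$, the Berry–Esseen theorem shows that $S/\sqrt{n\varepsilon}$ tends to a standard normal. Moreover,
$$n\delta_0^2/\varepsilon=O\big(n\varepsilon^{-3}e^{-\Delta/\varepsilon}\big)=O(1/\log n).$$
Hence the event $\Delta S/n\ge\delta_0$ has probability tending to $1/2$.

On all four events, Lemma B.2 shows that $\frac\Delta n\sum_iu^{(i)}v^{(i)\top}$ has a real eigenvalue $s'\ge\varepsilon+\varepsilon^2$. The products $XY$ and $YX$ have the same nonzero eigenvalues, so $s'$ is also an eigenvalue of the $n\times n$ matrix $\frac\Delta n[v^{(i)\top}u^{(j)}]_{ij}$. By (5),
$$\frac1n\big[\psi_i^\top\phi_j\big]_{ij}=\frac\tau nI-\frac\Delta n\big[v^{(i)\top}u^{(j)}\big]_{ij}.$$
This matrix has the eigenvalue $\tau/n-s'$, which is at most $-\varepsilon$ for large $n$. Exchanging the factors once more shows that it is an eigenvalue of $\widehat A_n$. ∎

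## D Proof of Theorem 3.1

**Part 1.** Use the vertex set $\{0,\dots,k\}\times\{0,1\}$. For $0\le i<k$, *layer $i$* consists of the two edges $(i,\sigma)\to(i+1,\sigma)$ with $\sigma\in\{0,1\}$. *Layer $k$* consists of one edge, which differs between two graphs:
$$\mathcal G_0:\ (k,0)\to(0,1),\qquad\qquad \mathcal G_1:\ (k,0)\to(0,0).$$
Each graph has $2k+1$ edges. The graph $\mathcal G_0$ is a directed path, and $\mathcal G_1$ is the disjoint union of a directed cycle and a path.

For $h\in\{0,1\}$, let $\nu^h$ pick a uniform edge $x\to y$ of $\mathcal G_h$ and output $(u,v)=(\mathbf e_y,\mathbf e_x)$. Put $\mu_h=\operatorname{Lift}(\nu^h,1,p)$.

The matrix $\mathbb E_{\nu^0}[uv^\top]$ is nilpotent, so $\mu_0$ is convergent. The matrix $\mathbb E_{\nu^1}[uv^\top]$ has the eigenvalue $1/(2k+1)$. By (6), $A_{\mu_1}$ has the eigenvalue
$$\frac{p\tau}d-\frac{(1-p)\Delta}{2k+1},$$
which is at most $-\Delta/(2k+2)$ once $p$ is small enough.

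Now draw $k$ transitions. Their sequence of layers has the same law under both instances, so condition on it. There are $k+1$ layers, so some layer is unused. If layer $k$ is unused, the two conditional distributions coincide.

Otherwise, some layer $i<k$ is unused. Let $\Pi$ be the coordinate permutation that swaps $(j,0)$ with $(j,1)$ for every $j\le i$ and fixes all other coordinates. It permutes the two edges of each used layer below $k$. It also sends the layer-$k$ edge of $\mathcal G_1$ to that of $\mathcal G_0$. Conjugation by $\Pi$ preserves Haar measure, so the random rotations are unaffected in law.

Hence $\Pi$ maps the conditional law of the minibatch under $\mu_1$ to its conditional law under $\mu_0$. Since $\Pi$ preserves dot products, the Gram laws agree.

**Part 2.** The formula for $\operatorname{tr}A_\mu^j$ follows from independence and the cyclicity of the trace.

Suppose that $A_0$ comes from a convergent instance, and that $A_1$ comes from an instance with an eigenvalue $-s$, where $\operatorname{Re}s\ge\varepsilon$. Suppose also that $\operatorname{tr}A_0^j=\operatorname{tr}A_1^j$ for $1\le j\le k$.

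Let $f_h(t)=\det(I+tA_h)$. By (3) and (4), $|f_h(t)|\le e^{2|t|}$. By Newton's identities, $f_0-f_1$ vanishes to order at least $k+1$ at zero. We have $f_1(1/s)=0$ and $|1/s|\le1/\varepsilon$. The Schwarz lemma on the disc of radius $2/\varepsilon$ therefore gives
$$|f_0(1/s)|\le2e^{4/\varepsilon}\,2^{-(k+1)} .$$
On the other hand, every eigenvalue $\lambda$ of $A_0$ satisfies $|s+\lambda|\ge\varepsilon$. So
$$|f_0(1/s)|^{-1}=\prod_\lambda\Big|1-\frac\lambda{s+\lambda}\Big|\le\prod_\lambda\Big(1+\frac{|\lambda|}\varepsilon\Big)\le e^{2/\varepsilon}.$$
Together these give $2^k\le e^{6/\varepsilon}$, and hence $k<9/\varepsilon$. ∎
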